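\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\fM}{\mathfrak{M}}
\newcommand{\fr}{\mathfrak{r}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\cA}{\mathcal{A}}
\DeclareMathOperator{\avg}{avg}

\title{A Short Proof that the Classical Omnibus Embedding\\ Maximizes Flat Correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An Omnibus embedding of $m$ networks correlates their estimated latent
positions, by an amount that depends on the weights in the Omnibus matrix.
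Pantazis, Trosset, Frost, Priebe and Lyzinski showed that, among weighted
Omnibus matrices giving every pair of networks the same (flat) correlation,
the classical matrix gives the largest. Their proof solves two constrained
quadratic programs. We prove the theorem in a few lines, from the inequality
$x^2+y^2\geq (x+y)^2/2$ and a count of the total weight. The same count
gives a short proof of their lower bound on flat correlation, with a better
constant. By a separate argument, we improve the lower bound to one that is
attained exactly by doubly regular tournaments.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A joint embedding places several networks on a common vertex set in a single
Euclidean space, where they can be compared without further alignment. The
Omnibus (OMNI) embedding of \cite{levin} does this spectrally, using a block
matrix of pairwise averages of the adjacency matrices. Each network then
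contributes to the embedding of every other, so that even independent
networks have correlated embeddings. This correlation was computed in
\cite{importance}, where general weights were also introduced. When all pairs
of networks have inherent edge correlation $\rho$, the classical weights
yield correlation $\frac34+\frac{\rho}{4}$.

The choice of weights was studied in \cite{source}, with theoretical results
for the class of weighted Omnibus (WOMNI) matrices. If such a matrix is to
induce the same correlation for every pair of networks, there are two
extremal questions.
\begin{itemize}
\item[i.] Can the common value exceed the classical value $\frac34+\frac{\rho}{4}$?
\item[ii.] How far below the classical value can it lie?
\end{itemize}
The main theorem of \cite{source} (Theorem 3 there) answers the first
question in the negative. Its proof, the only earlier one we know of, expands
the total correlation as a quadratic function of $m(m-1)$ weights. It
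optimizes this function under $m$ linear constraints by inverting a
Karush--Kuhn--Tucker (KKT) matrix, and then optimizes over the constraint
values by solving a second KKT system.

We show that neither optimization is needed. The correlation of a pair is
determined by a sum of $m$ squares. It is enough to keep two of them, whose
bases add up to a quantity with a known average. This gives
Theorem~\ref{thm:max}, whose complete proof is Appendix~\ref{app:max}. Our
remaining results concern the second question and are not used in that proof.

Several ingredients are already in \cite{source}: the reduction to row
distances in Eq.~\eqref{eq:dist}, the trace identity in
Eq.~\eqref{eq:trace}, and the idea of summing over all pairs. We derive each
of them where it is needed, and assume no result from that paper.

\subsection{Omnibus matrices and induced correlation}
\label{sec:omni}

Let $m\geq2$, write $[m]=\{1,\dots,m\}$, and let
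$\bA^{(1)},\dots,\bA^{(m)}$ be adjacency matrices of graphs on the same $n$
vertices. We write $\bI$, $\bJ$ and $\vec 1$ for the identity matrix, the
all-ones matrix and the all-ones vector.

\begin{defn}[Generalized Omnibus matrix \cite{importance}]
\label{def:omni}
Take weights $c^{(q)}_{i,j}=c^{(q)}_{j,i}\geq0$, for $i,j,q\in[m]$, with
$\sum_q c^{(q)}_{i,j}=1$, and put $\alpha(i,q)=\sum_j c^{(q)}_{i,j}$. If
$\alpha(i,i)>\alpha(i,q)$ whenever $q\neq i$, the matrix
$\fM\in\R^{mn\times mn}$ with blocks
$\fM_{i,j}=\sum_q c^{(q)}_{i,j}\bA^{(q)}$ is a \emph{generalized Omnibus
matrix}.
\end{defn}

\noindent Let $\cA=[\alpha(i,q)]\in\R^{m\times m}$, and let $\cA_i$ be its
$i$-th row, written as a column vector. Since the weights in each block sum
to $1$, every row of $\cA$ sums to $m$.

The spectral embedding of $\fM$ gives $m$ estimates of the latent position of
each vertex, one for each graph. For random dot product graphs with common
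latent positions and edge correlation matrix $\bR\in\R^{m\times m}$, the
central limit theorem of \cite{importance} identifies the limiting
correlation between the $i$-th and $j$-th estimates as the following quantity
(see also \cite[Eq.~(5)]{source}).

\begin{defn}[Induced correlation]
The correlation induced by $\fM$ between graphs $i\neq j$ is
\begin{equation}
\label{eq:corr}
\fr_{i,j}=1-\frac{1}{2m^2}(\cA_i-\cA_j)^T\bR\,(\cA_i-\cA_j).
\end{equation}
It is \emph{flat}, with value $\fr$, if $\fr_{i,j}=\fr$ for all $i\neq j$.
\end{defn}

\noindent The bounds in \cite{source}, and those below, are deterministic
statements about Eq.~\eqref{eq:corr}. The limit theorem only supplies their
statistical meaning.

\section{The range of flat correlation}
\label{sec:flat}

As in \cite{source}, we assume a common inherent correlation $\rho\leq1$, so
that $\bR=(1-\rho)\bI+\rho\bJ$. The rows of $\cA$ have equal sums, so
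$\bJ(\cA_i-\cA_j)=0$, and Eq.~\eqref{eq:corr} becomes
\begin{equation}
\label{eq:dist}
\fr_{i,j}=1-\frac{1-\rho}{2m^2}\,D_{i,j},
\qquad\text{where } D_{i,j}=\|\cA_i-\cA_j\|^2 .
\end{equation}
The value $\frac34+\frac{\rho}{4}$ corresponds to $D_{i,j}=m^2/2$. If
$\rho=1$, every $\fr_{i,j}$ is $1$ and all the bounds below hold trivially.
We therefore take $\rho<1$ from now on. Flatness then says that all the
$D_{i,j}$, $i\neq j$, have a common value $D$.

\subsection{The WOMNI class}
\label{sec:womni}

A generalized Omnibus matrix is a \emph{WOMNI matrix} \cite{source} if
\[
\fM_{i,i}=\bA^{(i)}
\qquad\text{and}\qquad
\fM_{i,j}=c^{(i)}_{i,j}\bA^{(i)}+c^{(j)}_{i,j}\bA^{(j)}\quad(i\neq j).
\]
For $j\neq i$, the only block of block row $i$ that involves $\bA^{(j)}$ is
$\fM_{i,j}$, so $\alpha(i,j)=c^{(j)}_{i,j}$. Hence
\begin{equation}
\label{eq:womni}
\cA\vec1=m\vec1,\qquad
\alpha(i,j)+\alpha(j,i)=1
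\quad\text{and}\quad 0\leq\alpha(i,j)\leq1\quad(i\neq j).
\end{equation}
We abbreviate $a_i=\alpha(i,i)$; by Eq.~\eqref{eq:womni}, $1\leq a_i\leq m$.
Conversely, any $\cA$ satisfying Eq.~\eqref{eq:womni} with all $a_i>1$
defines a WOMNI matrix through $c^{(j)}_{i,j}=\alpha(i,j)$.

\emph{Classical OMNI} has $\fM_{i,j}=\frac12(\bA^{(i)}+\bA^{(j)})$, that is,
$\cA=\frac m2\bI+\frac12\bJ$. Here $D_{i,j}=m^2/2$ for every pair, so
classical OMNI induces the flat correlation $\frac34+\frac{\rho}{4}$.

\subsection{Upper and lower bounds}
\label{sec:bounds}

We begin with the main theorem, stated so as to cover matrices whose
correlation is not flat.

\begin{theorem}[{cf.\ \cite[Theorem 3]{source}}]
\label{thm:max}
For every $m\geq2$ and every WOMNI matrix,
\[
\binom m2^{-1}\sum_{i<j}\fr_{i,j}\leq\frac34+\frac{\rho}{4}.
\]
In particular, every flat correlation induced by a WOMNI matrix satisfies
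$\fr\leq\frac34+\frac{\rho}{4}$. Classical OMNI attains the bound, and for
$m\geq3$ no other WOMNI matrix does.
\end{theorem}

\noindent The proof (Appendix~\ref{app:max}) consists of two observations:
$D_{i,j}\geq\frac12(a_i+a_j-1)^2$, and $a_i+a_j-1$ has average $m$. Looking
instead at the two smallest $a_i$ gives a bound in the other direction
(Appendix~\ref{app:lower}).

\begin{lemma}
\label{lem:lower}
For $m\geq2$, every flat correlation induced by a WOMNI matrix satisfies
\[
\fr\geq\frac34+\frac{\rho}{4}-(1-\rho)\frac{3}{2m}.
\]
\end{lemma}

\noindent This implies \cite[Lemma 1]{source}, which has
$\frac{11}{2m}+\frac{24}{m^2}$ in place of $\frac{3}{2m}$.

A little more work gives the best constant. When the off-diagonal entries of
$\cA$ are all $0$ or $1$, they form the adjacency matrix of a tournament on
$[m]$. A tournament is \emph{doubly regular} if every vertex has $(m-1)/2$
out-neighbors and every two vertices have $(m-3)/4$ common out-neighbors.

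\begin{theorem}
\label{thm:sharp}
For $m\geq3$, every flat correlation induced by a WOMNI matrix satisfies
\[
\fr\geq\frac34+\frac{\rho}{4}-\frac{1-\rho}{4m}.
\]
A WOMNI matrix induces flat correlation equal to this bound if and only if
the off-diagonal part of $\cA$ is the adjacency matrix of a doubly regular
tournament.
\end{theorem}

\noindent The proof (Appendix~\ref{app:sharp}) again averages over pairs, now
giving graph $i$ a weight proportional to $m-a_i$. For $m=30$ and $\rho=0$,
as in the connectome experiment of \cite{source}, the lower bound rises from
$0.54$ to more than $0.74$.

\subsection{Matrices with small flat correlation}
\label{sec:examples}

Doubly regular tournaments on $m$ vertices exist exactly when skew Hadamard
matrices of order $m+1$ do \cite{reidbrown}. The quadratic residue
construction of Paley \cite{paley} supplies one for every prime power
$m\equiv3\pmod4$. For these $m$, Theorem~\ref{thm:sharp} thus gives the
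minimum flat correlation in the WOMNI class. For $m=3$ we recover the two
optimal matrices found in \cite{source}, which correspond to the two directed
triangles and have $\fr=\frac23+\frac{\rho}{3}$.

Theorem 2 of \cite{source} describes the gap
$|\fr-\frac34-\frac{\rho}{4}|$ as $\Theta(1/m)$. The bounds proved there give
$O(1/m)$, as do Theorem~\ref{thm:max} and Lemma~\ref{lem:lower}. A matching
lower estimate cannot hold for every matrix, since classical OMNI has gap
zero. It does hold for the largest gap (see Appendix~\ref{app:examples}).

\begin{proposition}
\label{prop:examples}
There is an absolute constant $c>0$ such that, for every $m\geq3$, some WOMNI
matrix induces a flat correlation
$\fr\leq\frac34+\frac{\rho}{4}-(1-\rho)\frac cm$.
\end{proposition}

\section{Conclusion and open problems}

Classical OMNI maximizes flat correlation in the WOMNI class because the
trace of $\cA$ is the same throughout the class, and this keeps the rows of
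$\cA$ apart on average. Other WOMNI weights can lower the flat correlation by
at most $(1-\rho)/(4m)$, and this amount is attained for infinitely many $m$.
We have not determined the exact minimum when there is no doubly regular
tournament on $m$ vertices, the first such case with $m\geq 3$ being $m=4$.
Our arguments also rely on $\alpha(i,j)+\alpha(j,i)=1$, so they leave open
the minimum over all generalized Omnibus matrices.

\appendix
\section{Proofs}

We prove the results of Section~\ref{sec:flat} in the order stated, using
Eq.~\eqref{eq:dist} to turn each into a statement about the $D_{i,j}$.

\subsection{Proof of Theorem \ref{thm:max} (two squares)}
\label{app:max}

Write $\avg$ for the average over pairs $i<j$. We must show that
$\avg D_{i,j}\geq m^2/2$.

The entries of $\cA$ sum to $m^2$, and its off-diagonal entries form
$\binom m2$ pairs, each of sum $1$. Hence
\begin{equation}
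\label{eq:trace}
\sum_i a_i=\frac{m(m+1)}{2},
\qquad\text{and so}\qquad \avg(a_i+a_j-1)=m.
\end{equation}
Keep only coordinates $i$ and $j$ of $\cA_i-\cA_j$. Since
$x^2+y^2\geq\frac12(x+y)^2$ and $\alpha(i,j)+\alpha(j,i)=1$,
\begin{equation}
\label{eq:two}
D_{i,j}\geq\big(a_i-\alpha(j,i)\big)^2+\big(a_j-\alpha(i,j)\big)^2
\geq\tfrac12(a_i+a_j-1)^2.
\end{equation}
A mean square is at least the square of the mean, so
$\avg D_{i,j}\geq m^2/2$, as required.

We saw in Section~\ref{sec:womni} that classical OMNI gives equality.
Conversely, equality forces $a_i+a_j-1=m$ and $a_i-\alpha(j,i)=m/2$ for all
$i\neq j$. For $m\geq3$ the first condition gives $a_i=(m+1)/2$ for all $i$,
and the second then gives $\alpha(j,i)=\frac12$. \qed

\subsection{Proof of Lemma \ref{lem:lower}}
\label{app:lower}

Label the graphs so that $a_1\leq a_2\leq\dots\leq a_m$. By
Eq.~\eqref{eq:trace}, $1+(m-1)a_2\leq m(m+1)/2$, that is,
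$a_2\leq(m+2)/2$. The first two coordinates of $\cA_1-\cA_2$ are at most
$a_2$ in absolute value, and the others are at most $1$. Therefore
\[
D=D_{1,2}\leq\frac{(m+2)^2}{2}+m-2=\frac{m^2}{2}+3m,
\]
and Eq.~\eqref{eq:dist} gives the result. \qed

\subsection{Proof of Theorem \ref{thm:sharp} (weighted averaging)}
\label{app:sharp}

We must show that $D\leq m(m+1)/2$. Put
\[
N=\binom m2,\qquad t_i=a_i-\frac{m+1}{2},\qquad
\tau=\frac1N\sum_i t_i^2,\qquad
p_i=\frac{m-a_i}{N}=\frac1m-\frac{t_i}{N}.
\]
By Eq.~\eqref{eq:trace}, $\sum_i t_i=0$, so $\sum_ip_i=1$ and
$\sum_ip_it_i=-\tau$. Since $1\leq a_i\leq m$, we have
$0\leq p_i\leq(m-1)/N<1$. It follows that
\begin{equation}
\label{eq:weights}
\sum_ip_it_i^2\leq(m-1)\tau
\qquad\text{and}\qquad
\kappa:=1-\sum_ip_i^2=\frac{m-1}{m}-\frac{\tau}{N}>0.
\end{equation}
Let $v_i=\cA_i-\vec1$. As $\alpha(i,q)^2\leq\alpha(i,q)$ for $q\neq i$,
\begin{equation}
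\label{eq:row}
\|v_i\|^2=\|\cA_i\|^2-m\leq a_i^2-a_i=\frac{m^2-1}{4}+mt_i+t_i^2.
\end{equation}
The usual expression of a variance through pairwise distances now gives
\begin{align*}
\kappa D=\sum_{i,j}p_ip_j\|v_i-v_j\|^2
&=2\sum_ip_i\|v_i\|^2-2\Big\|\sum_ip_iv_i\Big\|^2\\
&\leq\frac{m^2-1}{2}-2m\tau+2(m-1)\tau\\
&\leq\frac{m^2-1}{2}-\frac{m+1}{m-1}\,\tau
=\kappa\,\frac{m(m+1)}{2},
\end{align*}
where the last inequality uses $\frac{m+1}{m-1}\leq2$ for $m\geq3$. Dividing
by $\kappa$ proves the bound.

Suppose that equality holds. Equality in the first part of
Eq.~\eqref{eq:weights} requires $t_i=0$ or $a_i=1$ for each $i$. Thus all
$t_i\leq0$, and since they sum to zero, they all vanish. Every $p_i$ is then
positive, so Eq.~\eqref{eq:row} is an equality for every $i$, and the
off-diagonal entries of $\cA$ are $0$ or $1$. They therefore describe a
tournament in which every vertex has $m-a_i=(m-1)/2$ out-neighbors.

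For any such tournament, let $\lambda_{i,j}$ be the number of common
out-neighbors of $i$ and $j$. There are $m-2$ arcs from $\{i,j\}$ to the
other vertices, so
\[
D_{i,j}=\Big(\frac{m+1}{2}\Big)^2+\Big(\frac{m-1}{2}\Big)^2
+m-2-2\lambda_{i,j}.
\]
This equals $m(m+1)/2$ exactly when $\lambda_{i,j}=(m-3)/4$, which proves
both directions of the equality statement. \qed

\subsection{Proof of Proposition \ref{prop:examples}}
\label{app:examples}

We use the Rudin--Shapiro theorem \cite{rudin}: there is an absolute constant
$K\geq1$ such that, for each $h\geq1$, some signs
$\varepsilon_1,\dots,\varepsilon_h\in\{\pm1\}$ satisfy
$|\sum_{u=1}^h\varepsilon_uz^u|\leq K\sqrt h$ for all complex $z$ with
$|z|=1$. Put $\gamma=1/(16K^2)$. We construct a flat example with
$D\geq m^2/2+\gamma m$, which gives the proposition with $c=\gamma/2$.

Let $k=2h+1$ be the largest odd integer not exceeding $m$, and define
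$S\in\R^{k\times k}$ by
\[
S_{i,j}=\frac{1}{2K\sqrt k}\sum_{u=1}^h\varepsilon_u
\sin\frac{2\pi u(i-j)}{k}.
\]
This is a skew-symmetric circulant matrix with $|S_{i,j}|\leq\frac12$ and
$S\vec1=0$. Its eigenvalue on each of the other $k-1$ Fourier vectors has
modulus $\sqrt k/(4K)$, so $SS^T=\gamma(k\bI-\bJ)$. Hence its rows satisfy
\[
\|S_i\|^2=\gamma(k-1),\qquad \|S_i-S_j\|^2=2\gamma k,\qquad
(S_i-S_j)^T(e_i-e_j)=0\qquad(i\neq j),
\]
where the $e_i$ are the standard basis vectors.

If $m=k$, take $\cA=\frac m2\bI+\frac12\bJ+S$. Then
$D_{i,j}=m^2/2+2\gamma m$ for all pairs.

If $m=k+1$, add a constant border, as in the $m=4$ example of \cite{source}:
\[
\cA=\frac m2\bI+\frac12\bJ+
\begin{bmatrix}S-s\bI&s\vec1\\-s\vec1^{\,T}&ks\end{bmatrix}.
\]
For distinct $i,j\leq k$,
\[
D_{i,j}=2\Big(\frac m2-s\Big)^2+2\gamma k,\qquad
D_{i,m}=\frac{m^2}{4}+(k-1)(\gamma+s^2)+\Big(\frac m2+(k-1)s\Big)^2.
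\]
The difference $D_{i,m}-D_{i,j}=m\big(ms+(m-3)s^2-\gamma\big)$ vanishes at
some $s\in(0,\gamma/m)$. For this $s$ the correlation is flat, and
$D\geq m^2/2+2\gamma(m-2)\geq m^2/2+\gamma m$ because $m\geq4$.

In both cases $\cA$ satisfies Eq.~\eqref{eq:womni} and has all $a_i>1$, so it
defines a WOMNI matrix. \qed

\end{document}
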